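\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{On the Distortion of Positional Voting with Representative Candidates\\ in Continuous Euclidean Electorates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study elections in which $n$ candidates are sampled independently from the voters, and voters rank candidates by distance. Cheng, Dughmi, and Kempe determined which positional rules have constant expected distortion over all metric spaces. We ask the same question for voters who have a density with finite mean on $\RR^d$, and obtain a different answer.

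Scale the scores so that first place earns one point and last place none. Assume that the distribution of a ballot's points over the rank quantiles converges to a non-uniform limit; this excludes rules like Veto. We show that the distortion is bounded in every fixed dimension if the limit has no atom and, for some $\epsilon>0$ and all large $n$, a ballot awards at least $(1+\epsilon)\ln n$ points beyond those it shares out evenly. If there is an atom, or at most $(1-\epsilon)\ln n$ such points, the distortion is unbounded in some dimension. For example, giving $k^{-\beta}$ points to the $k$th choice yields bounded distortion in every fixed dimension exactly when $0<\beta<1$, although all these rules fail in general metric spaces.

We also find the growth exponent for Plurality, and for every rule awarding $o(\log n)$ points. Plurality has linear distortion in general metric spaces. Its worst-case distortion over densities on the line is $n^{1/2+o(1)}$, and the supremum of its growth exponent over fixed densities on $\RR^d$ is exactly $1-2^{-d}$.
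\end{abstract}

\section{Introduction}

Metric distortion measures what a voting rule loses by seeing only rankings. Voters and candidates lie in a metric space, and the winner's average distance to the voters is compared with that of the best candidate. When an adversary places the candidates, carefully designed deterministic rules achieve distortion $3$ \cite{GHS}, and randomized ones achieve $2.1248$ \cite{CFHRWY}. The familiar positional rules do much worse: the distortion of Plurality and of Borda Count is linear in the number $n$ of candidates \cite{ABEPS}.

Cheng, Dughmi, and Kempe \cite{CDK17,CDK18} replaced the adversarial candidates by \emph{representative} ones, sampled independently from the voters. In \cite{CDK18}, they characterized the positional rules whose expected distortion is then bounded over all metric spaces. Borda Count is such a rule. Every rule that awards $o(n)$ points per ballot fails, and Plurality remains linear.

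The instances behind these failures have two features. In a large cluster, random distances divide the vote almost perfectly evenly. In a small remote cluster, all voters agree on a favorite, however many of them run. Neither feature is present in the classical spatial model, in which opinions on $d$ issues are distributed with a density. There, sampling leaves gaps between the candidates, so votes are divided unevenly. At the same time, geometry limits the number of voters who can be closest to one candidate. We therefore ask: \emph{which positional rules have bounded distortion in continuous Euclidean electorates, and how badly does Plurality do?}

Our main result (Theorem~\ref{thm:main}) answers the first question by looking at a different limit of the scoring rules. Cheng et al.\ take the pointwise limit of the scores. We take the total number $W_n$ of points on a ballot, and the weak limit $\nu$ of the distribution of these points over the quantiles in $[0,1]$. Assume that $\nu$ exists and is not uniform. Let $h_1$ be its density at the bottom of the ballot, and put $\Lambda=\liminf_n (1-h_1)W_n/\ln n$. Then:
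\begin{enumerate}
\item If $\nu$ has no atom and $\Lambda>1$, the distortion is bounded in every fixed dimension.
\item If $\nu$ has an atom or $\Lambda<1$, the distortion is unbounded in some fixed dimension.
\end{enumerate}
The theorem leaves open the critical value $\Lambda=1$ for atomless limits, and the Veto-like rules for which $\nu$ is uniform.

Thus about $\ln n$ points per ballot can suffice, whereas general metric spaces require $\Omega(n)$. The theorem also separates rules that have the same pointwise limit as Plurality. Among the rules giving $k^{-\beta}$ points to the $k$th choice, it places the boundary at $\beta=1$, which is the Dowdall method used in Nauru.

Our second result (Theorem~\ref{thm:plurality}) concerns rules with $W_n=o(\log n)$, such as Plurality. For every fixed density on $\RR^d$, their distortion is at most $n^{1-2^{-d}+o(1)}$, and multivariate Student distributions come arbitrarily close to this exponent. If the density may be chosen anew for each $n$, the worst case is $n^{1/2+o(1)}$ on the line, and $n^{1-2^{-\Theta(d)}}$ in dimension $d$ for large $n$. The explanation is that some candidate in the bulk of the population collects a vote share of about $2^{-d}\ln n/n$ by luck. An extremist has to be at least as lucky, which has probability at most about $n^{-2^{-d}}$.

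The line was treated in \cite{CDK17} for two candidates. For many candidates and uniform voters on an interval, Tomlinson, Ugander, and Kleinberg \cite{TUK} showed that the winning Plurality share is asymptotic to $\ln n/(2n)$, and that the winner's position is asymptotically uniform. In higher dimensions, Plurality shares are masses of Voronoi cells. Devroye, Gy\"orfi, Lugosi, and Walk \cite{DGLW} found the limit law of a typical cell, whose moments lie between those of exponential variables with rates $2^d$ and $1$. The rate $2^d$ is also familiar from large Poisson--Voronoi cells \cite{HRS}. We need finite-sample bounds at these two rates for general scoring rules, and derive them with the cone argument of Stone \cite{Stone}. From \cite{CDK18} we take the comparison of balls of radii $r$ and $3r$, and the use of a small remote cluster in lower bounds.

\section{Preliminaries}

\subsection{Voters, Candidates, and Preferences}

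An \emph{electorate} is a probability distribution $\mu$ on $\RR^d$ with a density and a finite mean. We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for a closed ball. The candidates $X_1,\dots,X_n$ are independent samples from $\mu$. The \emph{rivals} of a candidate are the other candidates. The position $\pi_v(x)$ of a candidate $x$ on the ballot of a voter $v$ is the number of rivals strictly closer to $v$ than $x$ is. Almost surely, the voters whose ballots contain a tie have mass zero.

``With high probability'' means with probability $1-o(1)$ as $n\to\infty$. We use the standard \emph{Poisson comparison} (see \cite[Section 5.4]{MU}). The probability of an event for $N$ independent samples from $\mu$ is at most $e\sqrt N$ times its probability for a Poisson process of intensity $N\mu$. The factor improves to $2$ if the event is preserved by adding points, or is preserved by deleting points.

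\subsection{Positional Voting Systems and Their Budgets}

As in \cite{CDK18}, a \emph{positional voting system} is a sequence of non-increasing functions $g_n:\{0,\dots,n-1\}\to[0,1]$, for $n\ge2$, with $g_n(0)=1$ and $g_n(n-1)=0$. We set $g_n(k)=0$ for $k\ge n$. The score of a candidate $x$ is
\[
\sigma(x)=\int g_n(\pi_v(x))\dd\mu(v).
\]
The winner $X^*$ is any candidate of maximum score.

\begin{definition}[Budget and Limit Profile]
The \emph{budget} of $g_n$ is $W_n=\sum_k g_n(k)$. Its \emph{profile} $\nu_n$ is the probability measure on $[0,1]$ with density $ng_n(k)/W_n$ on $[k/n,(k+1)/n)$. If $\nu_n$ converges weakly to $\nu$, we call $\nu$ the \emph{limit profile} of the system.
\end{definition}

We usually write $g$ and $W$ for $g_n$ and $W_n$. The scores of the candidates add up to $W$, so $\sigma(X^*)\ge W/n$.

Since each $\nu_n$ has a non-increasing density, a limit profile consists of an atom of mass $a\ge0$ at $0$ and a non-increasing density $h$ on $(0,1)$. Let $h_1=\lim_{y\uparrow1}h(y)$. Then $h_1\le1$, with equality exactly when $\nu$ is uniform. Roughly speaking, a ballot shares out $h_1W$ points evenly and uses the other $(1-h_1)W$ to discriminate between candidates.

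Weak convergence has two consequences that we will need. First,
\begin{equation}\label{eq:top}
\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\frac1W\sum_{k\le\epsilon n}g(k)=a,
\qquad
\liminf_{n\to\infty}\frac1W\sum_{k<\epsilon n}g(k)\ge a\quad\text{for all }\epsilon>0.
\end{equation}
Second, comparing the density of $\nu_n$ at $y\in(\frac12,1)$ with its averages over $[y,1]$ and $[2y-1,y]$ gives
\begin{equation}\label{eq:bottom}
h_1-o(1)\;\le\;\frac{n\,g(\lfloor yn\rfloor)}{W}\;\le\;h(2y-1)+o(1).
\end{equation}

\begin{example}\label{ex:rules}
The following systems have limit profiles.
\begin{itemize}
\item Borda Count has $W=n/2$, $a=0$, and $h(y)=2(1-y)$.
\item Approving $k=o(n)$ candidates has $W=k$ and $a=1$. Plurality is the case $k=1$.
\item The \emph{power rule} with exponent $\beta>0$ is $g(k)=((k+1)^{-\beta}-n^{-\beta})/(1-n^{-\beta})$. For $\beta<1$, it has $W=\Theta(n^{1-\beta})$, $a=0$, and $h(y)=\frac{1-\beta}{\beta}(y^{-\beta}-1)$. For $\beta=1$, it has $W\sim\ln n$ and $a=1$. For $\beta>1$, it has $W=O(1)$ and $a=1$.
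\item \emph{Plurality with bonus $\tau>0$} has $g(0)=1$ and, for large $n$ and $k\ge1$, $g(k)=\frac{2\tau\ln n}{n}(1-\frac{k}{n-1})$. Here $W\sim\tau\ln n$, and the limit profile is that of Borda Count.
\item Veto has the uniform limit profile.
\end{itemize}
\end{example}

\subsection{Social Cost and Distortion}

The \emph{cost} of a location $x$ is $c(x)=\int|v-x|\dd\mu(v)$. Let $o$ minimize $c$ over $\RR^d$. For a given voting system, the expected distortion and its worst case in dimension $d$ are
\[
D_n(\mu)=\EE\left[\frac{c(X^*)}{\min_i c(X_i)}\right],
\qquad
D_n^{(d)}=\sup\{D_n(\mu):\mu\text{ is an electorate on }\RR^d\}.
\]
The system has \emph{bounded distortion in dimension $d$} if $\sup_nD_n^{(d)}<\infty$. Our upper bounds use the following variant of the argument by which \cite{CDK18} proves $D_n(\mu)\le n+1$.

\begin{lemma}\label{lem:reduce}
Suppose that $\Pr[X_1\text{ has maximum score}\mid X_1=x]\le p$ whenever $|x-o|>r$. Then $D_n(\mu)\le1+r/c(o)+np$.
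\end{lemma}

\begin{proof}
The distance $|X^*-o|$ is at most $r$ plus the sum of $|X_i-o|$ over all candidates of maximum score outside $B(o,r)$. Hence $\EE|X^*-o|\le r+np\,c(o)$. Now use $c(X^*)\le c(o)+|X^*-o|$ and $\min_ic(X_i)\ge c(o)$.
\end{proof}

\section{The Main Characterization Result}

\begin{theorem}\label{thm:main}
Consider a positional voting system whose limit profile exists and is not uniform, and let
\[
\Lambda=\liminf_{n\to\infty}\frac{(1-h_1)W_n}{\ln n}\in[0,\infty].
\]
\begin{enumerate}
\item If $a=0$ and $\Lambda>1$, the system has bounded distortion in every dimension.
\item If $a>0$ or $\Lambda<1$, there is a dimension in which its distortion is unbounded.
\end{enumerate}
\end{theorem}

The bound in the first part depends on the system and on $d$, and is uniform over electorates and over $n$. We prove the two parts in Sections~\ref{sec:suff} and~\ref{sec:nec}. Applying the theorem to Example~\ref{ex:rules} gives the following.

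\begin{corollary}\label{cor:rules}
\begin{enumerate}
\item The power rule has bounded distortion in every dimension if and only if $\beta<1$.
\item Plurality with bonus $\tau$ has bounded distortion in every dimension if $\tau>1$, and unbounded distortion in some dimension if $\tau<1$.
\end{enumerate}
\end{corollary}

For every $\beta$ and $\tau$, the scores of these rules tend to $0$ at each positive quantile. By \cite[Corollary 3.2]{CDK18}, all of them have unbounded distortion over general metric spaces.

\subsection{Sufficiency}\label{sec:suff}

The idea is as follows. Almost all voters put a remote candidate near the bottom of their ballots, so they give him about $h_1W/n$ points. To reach the average score $W/n$, he needs another $(1-h_1)W/n$ from the few remote voters. If the profile has no atom, the top positions are worth little in total. He can then obtain these points only if a region of mass about $(1-h_1)W/n$ around him is nearly free of rivals. When $\Lambda>1$, this has probability less than $1/n$.

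The next lemma makes the last step precise. We state it in the generality needed for the lower bounds as well. Let $M$ be a Euclidean space, or a unit sphere with its geodesic distance; on a sphere, geodesic and Euclidean distances give the same rankings. Fix $\eta\in(0,\frac12]$, and partition the directions at a point $x\in M$ into $\gamma$ sets of positive measure and angular diameter at most $\eta$. This divides $M$ into $\gamma$ \emph{cones} with apex $x$. We use congruent partitions for all $x$. On the line $\gamma=2$, and in $\RR^d$ with $\eta=\frac12$ we can take $\gamma=2^{O(d)}$.

Let $u,v$ lie in the same cone, at distances $r_u,r_v$ from $x$. Moving first radially and then along an arc shows that
\begin{equation}\label{eq:cone}
\dist(u,v)\le|r_u-r_v|+\eta\min(r_u,r_v).
\end{equation}
In particular, $v$ strictly prefers $u$ to $x$ whenever $0<r_u<(2-\eta)r_v$.

\begin{lemma}\label{lem:tail}
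Let $\mu'$ be a measure with a density on $M$. Let a candidate $x\in M$ face $N$ independent rivals whose common law is at least $\mu'$. Let $w:\{0,1,\dots\}\to[0,1]$ be non-increasing with $\sum_kw(k)\le U$, and put $S=\int w(\pi_v(x))\dd\mu'(v)$. Let $t>0$, $\theta\in(0,1)$, and $L_\theta=\ln\frac1{1-\theta}$.
\begin{enumerate}
\item[(a)] $\Pr[NS\ge t]\le2\exp(\gamma UL_\theta-\theta t)$.
\item[(b)] Let $m_j(r)$ be the $\mu'$-mass of the part of cone $j$ within distance $r$ of $x$. Suppose that $\lambda\ge1$, $r_0>0$, and a positive integer $\ell\ge2\lambda U$ satisfy, for all $j$,
\begin{equation}\label{eq:flat}
m_j((2-\eta)r)\ge\lambda\,m_j(r)\ \text{ for all }r\le r_0,
\qquad Nm_j(r_0)\ge2\ell .
\end{equation}
Then, except with probability $2\exp(\lambda(2\gamma UL_\theta-\theta t))+2\gamma e^{-\ell/4}$, we have $NS<t$, and $\pi_v(x)\ge\ell$ for every $v\in M$ at distance more than $r_0$ from $x$.
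\end{enumerate}
\end{lemma}

We postpone the proof and first derive part 1 of Theorem~\ref{thm:main}. Fix $d$, take $\eta=\frac12$, and write $b=1-h_1>0$. Choose $\Lambda'\in(1,\Lambda)$. Then choose $\theta$ close to $1$, and $\delta>0$ small, so that
\begin{equation}\label{eq:params}
\theta(b-3\delta)-\gamma\delta L_\theta\ge b/\Lambda'.
\end{equation}
By \eqref{eq:top} and \eqref{eq:bottom}, there is an $\epsilon>0$ such that, for all large $n$ and $k_1=\lceil\epsilon n\rceil$,
\[
\sum_{k\le k_1}g(k)\le\delta W,
\qquad
g(\lfloor(1-2\epsilon)n\rfloor)\le(h_1+\delta)W/n.
\]
The first inequality also gives $\epsilon g(k_1)\le\delta W/n$. None of these choices depends on the electorate.

Let $r=c(o)/\epsilon$, so that $\mu(B(o,r))\ge1-\epsilon$ by Markov's inequality. Condition on $X_1=x$ with $|x-o|>3r$. Except with probability $e^{-\Omega(\epsilon^2n)}$, at least $(1-2\epsilon)n$ rivals lie in $B(o,r)$. Every voter in this ball prefers all of them to $x$, and thus gives $x$ at most $(h_1+\delta)W/n$ points.

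For the other voters, use $g\le g(k_1)+w$, where $w=\max(g-g(k_1),0)$ has sum at most $\delta W$. With $S=\int w(\pi_v(x))\dd\mu(v)$, we obtain
\[
\sigma(x)\le(h_1+\delta)W/n+\epsilon g(k_1)+S\le(h_1+2\delta)W/n+S.
\]
A candidate of maximum score has at least $W/n$ points. For large $n$, this forces $(n-1)S\ge(b-3\delta)W$. By Lemma~\ref{lem:tail}(a) and \eqref{eq:params}, that event has probability at most $2e^{-bW/\Lambda'}\le2/n$.

So, for large $n$, Lemma~\ref{lem:reduce} applies with radius $3r$ and $p=3/n$, and gives $D_n(\mu)\le4+3/\epsilon$. The finitely many remaining $n$ are covered by $D_n(\mu)\le n+1$. This proves sufficiency.

\subsubsection{Proof of Lemma~\ref{lem:tail}}

The bad events in both parts are preserved by deleting rivals. At the cost of a factor $2$, we may therefore make the rivals a Poisson process, and then thin it to intensity $N\mu'$.

Give a point of cone $j$ at distance $r$ from $x$ the coordinate $s=Nm_j(r)$. Since $m_j$ is continuous, this turns $N\mu'$ on the cone into Lebesgue measure on an interval starting at $0$. The rivals in the different cones become independent Poisson processes of rate $1$, which we extend independently to $[0,\infty)$. Let $\Pi_j(s)$ count the points of the $j$th process in $[0,s)$, and let $Y_{j,k}$ be the length of the interval on which $\Pi_j=k$. The $Y_{j,k}$ are independent standard exponential variables.

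For $u\in[0,1]$, convexity gives $\EE e^{\theta uY_{j,k}}=(1-\theta u)^{-1}\le e^{uL_\theta}$. Hence, for coefficients $u_{j,k}\in[0,1/\lambda]$ of sum at most $U'$,
\begin{equation}\label{eq:chernoff}
\Pr\Big[\sum_{j,k}u_{j,k}Y_{j,k}\ge t\Big]\le\exp\big(\lambda(U'L_\theta-\theta t)\big).
\end{equation}

By \eqref{eq:cone}, a voter in cone $j$ with coordinate $s$ has $\pi_v(x)\ge\Pi_j(s)$. Therefore
\[
NS\le\sum_j\int_0^\infty w(\Pi_j(s))\dd s=\sum_{j,k}w(k)Y_{j,k}.
\]
Part (a) follows from \eqref{eq:chernoff} with $\lambda=1$.

For part (b), a Chernoff bound shows that $\Pi_j(2\ell)\ge\ell$ for all $j$, except with probability $\gamma e^{-\ell/4}$. On this event, voters beyond distance $r_0$ have $\pi_v(x)\ge\Pi_j(s)\ge\ell$. By \eqref{eq:cone} and \eqref{eq:flat}, voters within distance $r_0$ have $\pi_v(x)\ge\Pi_j(\lambda s)$. Thus
\[
NS\le\frac1\lambda\sum_j\sum_{k\ge0}w(k)Y_{j,k}+\sum_j\sum_{k\ge\ell}w(k)Y_{j,k}.
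\]
The coefficient of each $Y_{j,k}$ is at most $1/\lambda$, because $2w(\ell)\le2U/\ell\le1/\lambda$. The coefficients sum to at most $2\gamma U$, so \eqref{eq:chernoff} completes the proof. \qed

\subsection{Necessity}\label{sec:nec}

If $\liminf W_n/\ln n=0$, the distortion is unbounded on the line by Theorem~\ref{thm:plurality} below, whose proof does not use Theorem~\ref{thm:main}. We may therefore assume that $\ln n\le CW_n$ for some constant $C$.

We give one construction for each of the two conditions. An atom in the profile is exploited by a remote candidate at the center of a star, who is ranked highly along all its arms. A small budget is exploited by many remote villages, one of which happens to field a single candidate.

Both constructions have the following form, with $\epsilon\le\frac1{10}$. The \emph{near part} of $\mu$ lies in $B(0,1)$. The \emph{far part} has mass at most $2\epsilon$ and lies in $\{1/\epsilon\le|x|\le3/\epsilon\}$. The next lemma allows us to describe $\mu$ without a density.

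\begin{lemma}\label{lem:smooth}
Let $\mu$ be a probability measure on $\RR^d$ of this form. Suppose that, with probability at least $\frac14$, tied ballots have mass zero, there is a near candidate, and some far candidate has a strictly higher score than every near one. Then $D_n^{(d)}\ge1/(72\epsilon)$.
\end{lemma}

\begin{proof}
Near candidates have cost at most $2+2\epsilon(3/\epsilon+1)\le9$. Far ones have cost at least $(1-2\epsilon)(1/\epsilon-1)\ge1/(2\epsilon)$. Displace every voter and candidate by $s$ times an independent uniform point of the unit ball. For $s>0$, this gives an electorate. As $s\to0$, the costs converge, and on the stated event so do the scores, by dominated convergence. Fatou's lemma finishes the proof.
\end{proof}

It remains to meet the hypothesis of Lemma~\ref{lem:smooth} for arbitrarily small $\epsilon$, in a dimension that does not depend on $\epsilon$. In both constructions, a near candidate exists with high probability.

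\subsubsection{Profiles with an Atom}\label{sec:star}

Let $a>0$, fix $d>8(8+4C)/a$, and let $n$ be large in terms of $\epsilon$. The near part is uniform on the segment $[0,e_1]$. The far part has mass $1/n$ at a point $z$ with $|z|=2/\epsilon$, and mass $\epsilon/d$ spread uniformly on each of the $d$ orthogonal segments $[z,z+e_i]$.

Consider a near candidate. Apply Lemma~\ref{lem:tail}(a) on the line, with $\theta=\frac12$. Except with probability $2n^{-2}$, the near voters give him at most $(3W+4\ln n)/(n-1)$ points. With high probability, there are at least $\epsilon n/2$ far candidates, and all far voters prefer them to him. Since $g(k)\le W/(k+1)$, these voters give him at most $4W/n$ points. So, with high probability, every near candidate $x$ has
\begin{equation}\label{eq:nearline}
\sigma(x)\le\frac{7W+4\ln n}{n-1}<\frac{(8+4C)W}{n}.
\end{equation}

With probability at least $1/e$, exactly one candidate lies at $z$. Condition on this event. Almost surely, no two candidates are equidistant from $0$ or from $z$. Thus no bisector contains $z$ or a whole segment, and tied ballots have mass zero.

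The Poisson version of the rivals of $z$ has rate $\rho=\epsilon n/d$ on each far segment. A voter at $z+re_i$ with $r\le\frac12$ prefers to $z$ only the rivals between $z$ and $z+2re_i$. With high probability, each far segment contains at least $\rho/2$ rivals. In the notation of the proof of Lemma~\ref{lem:tail}, we then have
\[
n\sigma(z)\ge\frac12\sum_{i=1}^d\int_0^\rho g(\Pi_i(s))\dd s\ge\frac12\sum_{i=1}^d\sum_{k<\rho/2}g(k)Y_{i,k}.
\]
By \eqref{eq:top}, $A=\sum_{k<\rho/2}g(k)$ is at least $aW/2$, which tends to infinity. The right-hand side has mean $dA/2$ and variance at most $dA/4$. By Chebyshev's inequality, $n\sigma(z)\ge daW/8$ with high probability. The failure of this inequality is preserved by adding rivals, so the same holds for the original sample.

By the choice of $d$ and \eqref{eq:nearline}, $z$ beats all near candidates with probability at least $1/e-o(1)$. Hence Lemma~\ref{lem:smooth} applies.

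\subsubsection{Budgets below the Threshold}

The following lemma supplies a village with a single candidate. We use it again in Section~\ref{sec:plurality}.

\begin{lemma}\label{lem:alone}
Fix $\delta>0$, and draw $N$ independent points from a probability measure $\mu$. Let $E_1,\dots,E_J$ be disjoint sets and let $P_i\subseteq E_i$. Suppose that
\[
N\mu(P_i)\ge1,\qquad N\mu(E_i)\le t,\qquad Je^{-t}\ge N^\delta .
\]
Then, except with probability $e^{-\Omega(N^\delta)}$, there are at least two indices $i$ such that $E_i$ contains exactly one point and this point lies in $P_i$.
\end{lemma}

\begin{proof}
For a Poisson process, these $J$ events are independent, and have probabilities $N\mu(P_i)e^{-N\mu(E_i)}\ge e^{-t}$. Apply a Chernoff bound and the Poisson comparison.
\end{proof}

Now let $a=0$ and $\Lambda<1$. We choose the parameters in the following order.
\begin{itemize}
\item Let $\delta>0$ satisfy $(1-h_1)W\le(1-7\delta)\ln n$ for infinitely many $n$. We consider only large $n$ of this kind. In particular, $W=O(\log n)$.
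\item Let $d$ be large enough that $\lambda=1.4^{d-1}\ge8/\delta$. Let $\gamma$ be the number of cones on the unit sphere of $\RR^d$ for $\eta=\frac12$.
\item Let $\epsilon$ be small enough that, with $k_1=\lceil\epsilon n/2\rceil$ and $U=\sum_{k\le k_1}g(k)$,
\[
2\epsilon W\le\delta\ln n,
\qquad
U\le\min\Big(\frac\delta4,\frac1{2\lambda\gamma}\Big)\ln n .
\]
By \eqref{eq:top}, every sufficiently small $\epsilon$ works.
\end{itemize}

The near part has mass $1-2\epsilon$ and is uniform on the unit sphere. The far part consists of two clusters $F$ and $F'$ of mass $\epsilon$ each. They lie in balls of diameter $1$, centered at distances $1.5/\epsilon$ and $2.5/\epsilon$ from the origin. The cluster $F'$ is uniform on its ball. The cluster $F$ is divided equally among $\lceil\epsilon n/((1-\delta)\ln n)\rceil$ \emph{villages}. Each village is uniform on a ball whose diameter is smaller than its distance from the rest of the support.

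Hyperplanes have mass zero, so tied ballots have mass zero. With high probability, $F$ and $F'$ each contain at least $k_1$ candidates.

\begin{lemma}\label{lem:near}
With high probability, every near candidate $x$ has $n\sigma(x)\le W+3\delta\ln n$.
\end{lemma}

\begin{proof}
Far voters prefer their own cluster to $x$. They therefore give $x$ at most $2\epsilon g(k_1)\le4U/n\le\delta\ln n/n$ points. For the near voters, write $g=w+w'$ with $w'=\min(g,g(k_1))$. We bound the two contributions for a fixed $x$, with failure probability $o(1/n)$, and then take a union bound.

The function $w$ has sum at most $U$. On the sphere, $m_j(3r/2)/m_j(r)\to1.5^{d-1}$ as $r\to0$. So \eqref{eq:flat} holds with a small constant $r_0$ and $\ell=\lceil\ln^2n\rceil$. By Lemma~\ref{lem:tail}(b) with $\theta=\frac12$ and $t=\delta\ln n$, the contribution of $w$ is at most $\delta\ln n/(n-1)$, except with probability $O(n^{-3})$.

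For $w'$, let $u(v)$ be the mass of the part of the sphere that is closer to $v$ than $x$ is. By symmetry, this is also the mass of the part that is closer to $x$ than $v$ is. So $u$ maps the near part to Lebesgue measure on $[0,1-2\epsilon]$. By Hoeffding's inequality, each near voter has $\pi_v(x)\ge nu(v)-n^{3/4}$, except with probability $e^{-\sqrt n}$. By Fubini's theorem and Markov's inequality, the exceptional voters have mass at most $1/n$, except with probability $ne^{-\sqrt n}$. The contribution of $w'$ is then at most
\[
\Big(\frac1n+n^{-1/4}\Big)g(k_1)+\int_{n^{-1/4}}^1g(\lfloor nu-n^{3/4}\rfloor)\dd u\le\frac{W+o(1)}n .
\]
Adding the three contributions proves the lemma.
\end{proof}

By Lemma~\ref{lem:alone}, with high probability some village contains exactly one candidate $x$. He is the first choice of his whole village. Every near voter prefers him to all candidates in $F'$, and so ranks him in position at most $(1-\epsilon/2)n$. By \eqref{eq:bottom},
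\begin{align*}
n\sigma(x)&\ge(1-\delta-o(1))\ln n+(1-2\epsilon)(h_1-o(1))W\\
&\ge(1-3\delta)\ln n+h_1W\;\ge\;W+4\delta\ln n .
\end{align*}
By Lemma~\ref{lem:near}, he beats every near candidate. Lemma~\ref{lem:smooth} now completes the proof of Theorem~\ref{thm:main}.

\section{The Distortion of Plurality and Other Small-Budget Rules}\label{sec:plurality}

The next theorem does not require a limit profile. It covers Plurality, approval of $o(\log n)$ candidates, and the power rules with $\beta>1$.

\begin{theorem}\label{thm:plurality}
Consider a positional voting system with $W_n=o(\log n)$, and fix $d\ge1$.
\begin{enumerate}
\item Every electorate $\mu$ on $\RR^d$ has $D_n(\mu)\le n^{1-2^{-d}+o(1)}$, where the $o(1)$ term may depend on $\mu$.
\item For every $\epsilon>0$, there is a multivariate Student distribution $\mu$ on $\RR^d$, with finite mean, such that $D_n(\mu)\ge n^{1-2^{-d}-\epsilon}$ for all large $n$.
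\item $D_n^{(1)}=n^{1/2+o(1)}$.
\item For an absolute constant $C$ and all large $n$, $\;n^{1-2^{-d}-o(1)}\le D_n^{(d)}\le n^{1-C^{-d}}$.
\end{enumerate}
If $W_n=o(\log n)$ only along a subsequence, the conclusions hold along that subsequence.
\end{theorem}

The lower bounds in parts 3 and 4 follow from part 2.

\subsection{Upper Bounds}

By Lemma~\ref{lem:tail}(a), a given candidate reaches a score of $\kappa\ln n/n$ with probability at most $n^{-\kappa+o(1)}$, wherever he stands. It thus suffices to show that some rival is very likely to reach this score. We do so by finding many disjoint regions in which a lone candidate would collect many first places.

\begin{definition}[District]
A \emph{district} is a triple of sets $(P,K,E)$ with $P\subseteq E$ such that, for all $x\in P$ and $v\in K$, the open ball with center $v$ and radius $|v-x|$ is contained in $E$. Districts are \emph{disjoint} if their sets $E$ are.
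\end{definition}

If a candidate in $P$ is the only candidate in $E$, all voters in $K$ rank him first. In this subsection, $N=n-1$.

\begin{lemma}\label{lem:districts}
Suppose that $\mu$ has disjoint districts $(P_i,K_i,E_i)$ that satisfy the hypotheses of Lemma~\ref{lem:alone} for a constant $\delta>0$, and $N\mu(K_i)\ge\kappa\ln n$ for a constant $\kappa\in(0,1)$. Then $D_n(\mu)\le n^{1-\kappa+o(1)}$, uniformly over such $\mu$.
\end{lemma}

\begin{proof}
Condition on $X_1=x$ and apply Lemma~\ref{lem:alone} to the rivals. The point $x$ lies in at most one $E_i$. So, except with probability $n^{-\omega(1)}$, some rival has score at least $\kappa\ln n/N$. By Lemma~\ref{lem:tail}(a), $x$ reaches this score with probability at most $2\exp(\gamma WL_\theta-\theta\kappa\ln n)=n^{-\theta\kappa+o(1)}$. Since $\theta<1$ is arbitrary, Lemma~\ref{lem:reduce} with $r=0$ gives the claim.
\end{proof}

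\paragraph{A fixed electorate (part 1).}
Let $f$ be the density of $\mu$, and fix $\zeta\in(0,1)$. Choose $b>0$ such that $\{b\le f<(1+\zeta)b\}$ has positive volume. By Lebesgue's differentiation theorem, there are a set $Q$ of positive volume and an $r_*>0$ with
\[
1-\zeta\le\frac{\mu(B(z,r))}{b\vol B(z,r)}\le1+\zeta\qquad\text{for all }z\in Q,\ 0<r\le r_* .
\]
Define $\rho$ by $(1+\zeta)b\vol B(0,(2+\zeta)\rho)=(1-\zeta)\ln n/N$. A maximal $6\rho$-separated subset of $Q$ has $\Omega(n/\log n)$ points. Its points $z$ yield the disjoint districts
\[
P=B(z,\zeta\rho),\qquad K=B(z,\rho),\qquad E=B(z,(2+\zeta)\rho).
\]
For large $n$, they satisfy $N\mu(P)\ge1$ and $N\mu(E)\le(1-\zeta)\ln n$. So Lemma~\ref{lem:districts} applies with $\kappa=\frac{(1-\zeta)^2}{(1+\zeta)(2+\zeta)^d}$, which tends to $2^{-d}$ as $\zeta\to0$.

\paragraph{The line (part 3).}
Fix a small $\zeta>0$ and let $t=(1-\zeta)\ln n$. Every electorate has at least $N/t-3$ disjoint bounded open intervals $E$ of mass $t/N$. Cut such an interval at its midpoint. By symmetry, assume that the left half has mass at least $t/(2N)$. Let $P$ be an initial segment of this half with mass $1/N$, and let $K$ be the rest of the half. For $x\in P$ and $v\in K$, the interval $(x,2v-x)$ lies in $E$, so we have a district. As $N\mu(K)\ge t/2-1$, Lemma~\ref{lem:districts} applies to all electorates with $\kappa=\frac12-\zeta$.

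\paragraph{Arbitrary electorates (part 4).}
Here we use the following geometric lemma.

\begin{lemma}\label{lem:geometry}
There is a $C_d=2^{O(d)}$ such that, for all $m>0$ that are small enough in terms of $d$, every electorate on $\RR^d$ has at least $m^{-1/4}$ disjoint districts with $\mu(P),\mu(K)\ge m$ and $\mu(E)\le C_dm$.
\end{lemma}

Taking $m=\ln n/(5C_dN)$ gives at least $n^{1/4-o(1)}$ districts with $N\mu(E)\le\frac15\ln n$. Lemma~\ref{lem:districts} with $\kappa=1/(5C_d)$ then proves the upper bound in part 4.

\subsubsection{Proof of Lemma~\ref{lem:geometry}}

We first look for many balls whose mass grows by a bounded factor when the radius is tripled. If there are few of them, much of the mass must lie in nested annuli around one point, and we use these instead.

Let $\rho(x)$ be the least radius with $\mu(B(x,\rho(x)))=m$. Absolute continuity gives $\inf_x\rho(x)>0$. Call $z$ \emph{good} if $\mu(B(z,3\rho(z)))\le61^dm$. A good point yields the district $P=K=B(z,\rho(z))$, $E=B(z,3\rho(z))$.

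By a volume argument, any subset of a ball of radius $R$ is covered by $(1+2R/s)^d$ balls of radius $s$ centered in the subset. So if $x$ is not good, some $x'\in B(x,3\rho(x))$ has $\rho(x')\le\rho(x)/10$. Iterating, we reach from any $x$ a good point $z$ with $\rho(z)\le\rho(x)$ and $|z-x|\le\frac{10}3\rho(x)$.

Select good points greedily. Among those whose set $E$ is disjoint from the earlier ones, pick one whose $\rho$ is at most twice the infimum. The process stops after at most $1/m$ steps, with a set $Z$. Every good $z$ is within $9\rho(z)$ of $Z$, so $\dist(x,Z)\le13\rho(x)$ for all $x$. If $|Z|\ge m^{-1/4}$, we are done. Assume otherwise.

For $z\in Z$ and $i\in\mathbb Z$, consider the \emph{shell} $\{x:2^i\le|x-z|<2^{i+1}\}$. Its points at distance at least $2^{i-1}$ from $Z$ have $\rho(x)\ge2^i/26$. By the covering bound, they have total mass at most $105^dm$. Call the shell \emph{clean} if no point of $Z$ has its distance from $z$ in $[2^{i-1},2^{i+2}]$. The preceding bound applies to the whole of a clean shell. It also applies to the part of any shell for which $z$ is a nearest point of $Z$.

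At most $4|Z|^2$ shells are not clean. Hence, for small $m$, all points outside a set of mass $4|Z|^2105^dm\le\frac12$ lie in a clean shell around their nearest point of $Z$. The clean shells form at most $|Z|^2$ runs of consecutive concentric shells. One of these runs has mass at least $\sqrt m/2$. Take its center as the origin.

Let $C_d=4\cdot105^d+2\gamma$, where $\gamma$ is the number of cones for $\eta=\frac12$. The run contains at least $m^{-1/2}/(2C_d)-3\ge m^{-1/4}$ disjoint annuli $E=\{r_1<|x|<r_2\}$ of mass $C_dm$, with $0<r_1<r_2<\infty$. The part of $E$ outside $\{2r_1\le|x|\le r_2/2\}$ meets at most four shells of the run. The remainder therefore has mass at least $2\gamma m$, and some cone contains mass at least $2m$ of it.

Split this mass by distance from the origin into an inner half $P$ and an outer half $K$. For $x\in P$ and $v\in K$, \eqref{eq:cone} gives $|v-x|\le|v|-|x|/2$. So the open ball around $v$ with radius $|v-x|$ lies in $\{u:|x|/2<|u|<2|v|\}\subseteq E$. Thus $(P,K,E)$ is a district. \qed

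\subsection{The Lower Bound}

We now prove part 2 of Theorem~\ref{thm:plurality}. The electorate is heavy-tailed and much more spread out on the first issue than on the others. Its outermost candidate can then win almost all voters in an otherwise empty half-space. Candidates in the bulk can win only about a $2^{-d}$ fraction of an empty region.

Fix $\alpha\in(1,2)$ and a small $\delta>0$. Let $T=(T_1,T_\perp)\in\RR\times\RR^{d-1}$ have density proportional to $(1+|x|^2)^{-(d+\alpha)/2}$. Both $\Pr[T_1>R]$ and $\Pr[|T|>R]$ are asymptotic to positive multiples of $R^{-\alpha}$. Let $\mu$ be the law of $(T_1,T_\perp/s)$, for a constant $s\ge1$ chosen below. Put $t=2^{-d}(1-\delta)^{-3}\ln n$. Define $R=\Theta((n/\ln n)^{1/\alpha})$ by
\[
E=\{x_1>R\},\qquad n\mu(E)=t/(1-\delta)^2 .
\]
For $\zeta>0$, let
\[
P=\{(1+\zeta)R\le x_1\le(1+2\zeta)R,\ |x_\perp|\le\zeta R/3\},
\qquad
K=\{x_1\ge(1+2\zeta)R,\ |x_\perp|\le\zeta R/3\}.
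\]
For $x\in P$ and $v\in K$, we have $|v-x|\le v_1-x_1+2\zeta R/3<v_1-R$. So $(P,K,E)$ is a district. Moreover, $\mu(\{|x_\perp|>\zeta R/3\})=O((s\zeta)^{-\alpha})\,\mu(E)$. By choosing $\zeta$ small and then $s$ large, both independently of $n$, we ensure for all large $n$ that
\[
\mu(K)\ge(1-\delta)\mu(E),\qquad\mu(P)=\Omega(\mu(E)).
\]

Let $\mathcal E$ be the event that $E$ contains exactly one candidate and that he lies in $P$. For large $n$,
\begin{equation}\label{eq:rare}
\Pr[\mathcal E]=n\mu(P)(1-\mu(E))^{n-1}\ge e^{-n\mu(E)}=n^{-2^{-d}(1-\delta)^{-5}} .
\end{equation}
On $\mathcal E$, this candidate has score at least $\mu(K)\ge t/((1-\delta)n)$.

\begin{lemma}\label{lem:bulk}
Let $R'=n^{1/\alpha}/\ln^3n$. Conditioned on $\mathcal E$, with high probability every candidate in $B(0,R')$ has score at most $(1+o(1))t/n$.
\end{lemma}

\begin{proof}
Given $\mathcal E$ and the identity of the candidate in $P$, the other candidates are independent samples from $\mu$ conditioned on the complement of $E$. Fix one of them at $x\in B(0,R')$. We apply Lemma~\ref{lem:tail}(b) to the remaining $N=n-2$, with $w=g$ and with $\mu'$ the restriction of $\mu$ to the complement of $E$. Ignoring the rival in $P$ can only raise the score of $x$.

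Choose $\eta$ such that $\lambda=(2-\eta)^d/(1+\eta)\ge(1-\delta)2^d$. The density $f$ of $\mu$ satisfies
\[
|\nabla\ln f(y)|=O\big(1/(1+|y|)\big),\qquad f(y)=\Omega\big((1+|y|)^{-d-\alpha}\big).
\]
Let $r_0$ be a sufficiently small constant multiple of $1+|x|$. Then $f$ varies by a factor of at most $1+\eta$ on $B(x,2r_0)$. This ball misses $E$, because $R'=o(R)$. The first condition in \eqref{eq:flat} follows. Also, $Nm_j(r_0)=\Omega(n(1+|x|)^{-\alpha})=\Omega(\ln^3n)$, which gives the second condition for $\ell=\lceil\ln^2n\rceil$.

With $\theta=1-\delta$, we have $\lambda\theta t\ge\ln n/(1-\delta)$. Since $W=o(\log n)$, the lemma fails with probability $o(1/n)$. If it does not fail, the voters outside $E$ give $x$ less than $t/(n-2)$ points. The voters in $E$ rank $x$ in position at least $\ell$, and give him at most $\mu(E)W/\ell=o(t/n)$ points. A union bound over the candidates completes the proof.
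\end{proof}

Conditioned on $\mathcal E$, with high probability the winner therefore lies outside $B(0,R')$ and has cost $\Omega(R')$. With high probability, some candidate also lies in $B(0,1)$ and has cost $O(1)$. By \eqref{eq:rare},
\[
D_n(\mu)\ge n^{1/\alpha-2^{-d}(1-\delta)^{-5}-o(1)} .
\]
Taking $\alpha$ close to $1$ and $\delta$ close to $0$ proves part 2, and with it Theorem~\ref{thm:plurality}.

\section{Conclusions}

In continuous Euclidean electorates, a positional rule with a non-uniform limit profile has bounded distortion in every dimension if the profile has no atom and $\Lambda>1$. It does not if the profile has an atom or $\Lambda<1$. For budgets of $o(\log n)$, the worst growth exponent of a fixed electorate is $1-2^{-d}$.

The density assumption cannot simply be dropped. Suppose that point masses are allowed and that voters at the same location break ties alike, as in \cite{CDK18}. Replace the star in Section~\ref{sec:star} by a single point of mass $\epsilon$. One candidate there has score at least $\epsilon$, while the first inequality in \eqref{eq:nearline} still holds. Every rule with $W_n=o(n)$ then has unbounded distortion even on the line.

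Several questions remain. Theorem~\ref{thm:main} does not treat the uniform limit profile, or atomless profiles with $\Lambda=1$. Nor does it identify the smallest dimension in which a given rule fails. Finally, for $d\ge2$, we do not know whether Plurality still has exponent $1-2^{-d}$ when the electorate may depend on $n$.

\begin{thebibliography}{10}

\bibitem{ABEPS}
E.~Anshelevich, O.~Bhardwaj, E.~Elkind, J.~Postl, and P.~Skowron.
Approximating optimal social choice under metric preferences.
\emph{Artificial Intelligence}, 264:27--51, 2018.

\bibitem{CFHRWY}
Z.~Cai, F.~Frank, J.~Hastings, P.~Ramakrishnan, K.~Wang, and Q.~Ye.
Stable voting rules on the edge of optimal metric distortion.
arXiv:2609.08259, 2026.

\bibitem{CDK17}
Y.~Cheng, S.~Dughmi, and D.~Kempe.
Of the people: Voting is more effective with representative candidates.
In \emph{Proc.\ EC}, 2017. arXiv:1705.01736.

\bibitem{CDK18}
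Y.~Cheng, S.~Dughmi, and D.~Kempe.
On the distortion of voting with multiple representative candidates.
In \emph{Proc.\ AAAI}, 2018. arXiv:1711.07600.

\bibitem{DGLW}
L.~Devroye, L.~Gy\"orfi, G.~Lugosi, and H.~Walk.
On the measure of Voronoi cells.
\emph{Journal of Applied Probability}, 54, 2017. arXiv:1512.04267.

\bibitem{GHS}
V.~Gkatzelis, D.~Halpern, and N.~Shah.
Resolving the optimal metric distortion conjecture.
In \emph{Proc.\ FOCS}, 2020. arXiv:2004.07447.

\bibitem{HRS}
D.~Hug, M.~Reitzner, and R.~Schneider.
Large Poisson--Voronoi cells and Crofton cells.
\emph{Advances in Applied Probability}, 36, 2004.

\bibitem{MU}
M.~Mitzenmacher and E.~Upfal.
\emph{Probability and Computing}.
Cambridge University Press, 2005.

\bibitem{Stone}
C.~J. Stone.
Consistent nonparametric regression.
\emph{Annals of Statistics}, 5, 1977.

\bibitem{TUK}
K.~Tomlinson, J.~Ugander, and J.~Kleinberg.
The moderating effect of instant runoff voting.
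In \emph{Proc.\ AAAI}, 2024. arXiv:2303.09734.

\end{thebibliography}

\end{document}
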